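# Location problems with mutual communication: one short reduction for both objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the recognition versions of the p-center and p-median problems with mutual communication are NP-complete when the network is part of the input. Both reductions start from 3-colorability and use the same network, a complete tripartite graph with unit edge lengths. There is one object for each vertex to be colored, and there are no auxiliary objects.

KEY WORDS & PHRASES: *network location, mutual communication, graph coloring, NP-completeness.*

## 1. INTRODUCTION

In a location problem with mutual communication, an object should be close both to its clients and to certain other objects. KOLEN [10] classified seven recognition problems from location theory as NP-complete. The hardness of five of them was already known. His main results, Theorems 5 and 6 of [10], concern the remaining two: the p-center and p-median problems with mutual communication.

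We derive both results from one observation. In a complete tripartite graph, two distinct vertices are at distance 1 if their colors differ and at distance 2 if their colors agree. If each object is confined to a triangle of its own, then asking two objects to be close is the same as asking them to have different colors. The only outside result used in the two proofs is the NP-completeness of 3-colorability.

Section 2 fixes the terminology. Section 3 states the problems, discusses earlier proofs, and verifies membership of NP, which [10] leaves to the reader. Section 4 gives the two reductions. For completeness it ends with the standard argument for the other five problems.

## 2. TERMINOLOGY FROM COMPLEXITY THEORY

We follow GAREY and JOHNSON [4]. A *recognition problem* belongs to NP if exactly its yes-instances have certificates of polynomial length that can be checked in polynomial time. A *reduction* is a polynomial-time map from the instances of one problem to those of another that preserves the answer. A problem in NP is *NP-complete* if every problem in NP reduces to it. To prove this, one reduction from a known NP-complete problem suffices.

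## 3. FORMULATION OF THE PROBLEMS

Let $G=(V,E)$ be a graph with positive integer edge lengths. A *point* of $G$ is a vertex or an interior point of an edge. We write $d$ for the shortest-path distance between points, which is infinite if there is no path.

A *placement* $X=(x_1,\dots,x_p)$ assigns a point $x_j$ to each object $j$. As usual, objects may share a point. Nonnegative integer weights $\alpha(v,j)$ and $\beta(j,k)$ define the weighted distances

$$\alpha(v,j)\,d(v,x_j)\quad(v\in V,\ 1\le j\le p),\qquad \beta(j,k)\,d(x_j,x_k)\quad(1\le j<k\le p).$$

A term of weight zero counts as zero. Let $K(X)$ be the largest of these terms and $L(X)$ their sum.

**MIN-MAX MULTICENTER WITH MUTUAL COMMUNICATION**

INSTANCE: $G$, a positive integer $p\le|V|$, weights $\alpha$ and $\beta$, a rational $B>0$.

QUESTION: Does some placement $X$ at points of $G$ satisfy $K(X)\le B$?

**MIN-SUM MULTICENTER WITH MUTUAL COMMUNICATION**

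INSTANCE: As above.

QUESTION: Does some placement $X$ at vertices of $G$ satisfy $L(X)\le B$?

Kolen's reductions start from CLIQUE. To encode a clique of size $k$ he uses three copies of the vertex set, three further vertices $s,\bar s,\bar{\bar s}$, and three groups of $k$ objects that must be kept in step.

The min-sum reduction in the report [10] has a gap. Put the three groups at $s$, $\bar s$ and $\bar{\bar s}$, respectively. Then all $\alpha$-terms vanish. If the given graph has an edge, each of the $2k+\binom k2$ terms with $\beta=1$ equals 3. The threshold $\frac32(k^2+3k)$ is therefore met whether or not a clique exists.

The min-sum theorem itself is known by another route. On a triangle, with the condition $p\le|V|$ dropped, the problem is the 3-terminal cut problem. DAHLHAUS et al. [2] proved this NP-hard by a reduction from MAX CUT, which replaces every edge by a weighted gadget whose optimal cuts have to be analyzed. KARZANOV [9] extended the method to other networks. For the min-max objective with objects restricted to vertices, hardness follows from the theorem of FEDER and HELL [3] on retraction to a reflexive 4-cycle; see also HANEY et al. [6]. These results hold for a fixed network, which neither [10] nor this paper claims. Letting the network grow with $p$ is what allows us to dispense with edge gadgets.

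Confining objects to parts of the network by client weights is already the idea of [10]. Giving each variable its own set of labels is familiar from the inapproximability proofs of CHUZHOY and NAOR [1] and KARLOFF et al. [8]. We do not know of an earlier appearance of the tripartite reduction below.

To state the other five problems, let $w(v)$ be nonnegative integer vertex weights, $S$ a positive integer, and $d(v,X)=\min_j d(v,x_j)$.

- MIN-MAX MULTICENTER asks for $p$ points with $w(v)d(v,X)\le B$ for all $v$.
- MIN-SUM MULTICENTER asks for $p$ vertices with $\sum_v w(v)d(v,X)\le B$.
- LOCATION SET COVERING asks for at most $p$ vertices with $d(v,X)\le S$ for all $v$.
- MAXIMAL COVERING asks for $p$ vertices such that $\{v: d(v,X)\le S\}$ has weight at least $B$.
- SIMPLE PLANT LOCATION, given nonnegative integers $f_i$ and $c_{ij}$, asks for a nonempty set $I$ of sites with $\sum_{i\in I}f_i+\sum_j\min_{i\in I}c_{ij}\le B$.

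Membership of NP needs an argument only when objects may lie inside edges. We use the standard half-integer rounding for inequalities in two variables.

**LEMMA.** *All seven problems belong to NP.*

PROOF. When a solution consists of vertices or sites, it is its own certificate. MIN-MAX MULTICENTER becomes a case of the min-max problem with mutual communication once the certificate names the object serving each client. It remains to treat the latter problem.

Each term of positive weight imposes a rational upper bound on a distance. Multiply all lengths and bounds by the product of the denominators, so that they become integers with polynomially many digits. Describe an interior point of an edge by its offset $t$ from a fixed end of that edge, and give vertices offset 0. A shortest path between points with offsets $t,t'$ has length $|t-t'|$ if it meets no vertex. Otherwise its length is an integer plus $\pm t\pm t'$. In either case, that this route respects its bound is expressed by inequalities $\pm t\pm t'\le c$ with $c$ an integer.

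In a feasible placement, replace every offset $t$ by $r(t)=\frac12(\lfloor t\rfloor+\lceil t\rceil)$. Vertices stay fixed, and other points stay on their edges. The function $r$ is nondecreasing, and $r(c-t)=c-r(t)$ for every integer $c$; in particular $r$ is odd. Hence $t+t'\le c$ implies $r(t)\le r(c-t')=c-r(t')$, and likewise for the other signs. So the same routes still respect their bounds. The resulting half-integer placement has polynomial size and can be checked by computing shortest paths. $\square$

## 4. COMPLEXITY OF THE PROBLEMS

We use two NP-complete problems, the second only for Theorem 3.

**1. 3-COLORABILITY** [5]

INSTANCE: A simple graph $G'=(V',E')$.

QUESTION: Can the vertices be colored with $1,2,3$ so that the two ends of every edge have different colors?

**2. DOMINATING SET** [4]

INSTANCE: A simple graph $G'=(V',E')$ and an integer $k$ with $1\le k<|V'|$.

QUESTION: Can at most $k$ vertices be chosen so that every other vertex has a chosen neighbor?

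Consider an instance of 3-COLORABILITY with $V'=\{1,\dots,p\}$ and $m=|E'|$. We may assume $m\ge1$. Let $G$ be the complete tripartite graph on $V=V'\times\{1,2,3\}$, in which $(j,a)$ and $(k,b)$ are joined by an edge of length 1 whenever $a\ne b$. Call $a$ the *color* of $(j,a)$. Then

$$\text{distinct vertices are at distance 1 if their colors differ, and at distance 2 otherwise.}\tag{1}$$

The sets $T_j=\{j\}\times\{1,2,3\}$ are disjoint triangles. By (1), the distances from a vertex $x$ to the three vertices of $T_j$ are, in some order,

$$0,1,1\quad\text{if }x\in T_j,\qquad\qquad 2,1,1\quad\text{if }x\notin T_j.\tag{2}$$

Call a placement *proper* if $x_j\in T_j$ for all $j$ and $d(x_j,x_k)=1$ for all $\{j,k\}\in E'$. By (1), the proper placements are exactly those of the form $x_j=(j,c(j))$ with $c$ a 3-coloring of $G'$.

For a number $M$ chosen below, put

$$\alpha(v,j)=M\ \text{ for } v\in T_j,\qquad \beta(j,k)=1\ \text{ for }\{j,k\}\in E',\ j<k,$$

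and let the remaining weights be zero. We have $p\le|V|=3p$, and the construction takes polynomial time. In view of the Lemma, it suffices to show for each objective that a placement meets the threshold if and only if it is proper.

**THEOREM 1.** *MIN-MAX MULTICENTER WITH MUTUAL COMMUNICATION is NP-complete, even on complete tripartite graphs with unit lengths.*

PROOF. Take $M=1$ and $B=1$. By (2), a proper placement has $K(X)=1$.

Conversely, let $K(X)\le1$. Then $x_j$ is within distance 1 of all three vertices of $T_j$. An interior point of an edge is within distance 1 of only two vertices, the ends of that edge. So $x_j$ is a vertex, and (2) gives $x_j\in T_j$. For $\{j,k\}\in E'$ the vertices $x_j$ and $x_k$ are thus distinct and at distance at most 1. Hence $X$ is proper. $\square$

**THEOREM 2.** *MIN-SUM MULTICENTER WITH MUTUAL COMMUNICATION is NP-complete, even on complete tripartite graphs with unit lengths.*

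PROOF. Take $M=m$ and $B=2pm+m$. If a placement at vertices has $q$ objects outside their own triangles, then (2) gives

$$L(X)=2pm+2qm+\sum_{\{j,k\}\in E'}d(x_j,x_k).$$

A proper placement therefore has $L(X)=B$.

Conversely, $L(X)\le B$ forces $q=0$. The $x_j$ are then distinct, so each of the $m$ distances in the sum is at least 1. Their total is at most $m$, so each equals 1. Hence $X$ is proper. $\square$

REMARK. Proper placements use distinct vertices, so both reductions remain valid if objects may not share a point. Zero weights, which the reductions in [10] also use, can be avoided as follows.

- In Theorem 1, add 1 to every weight and take $B=2$. The constraints of weight 2 are the old ones, and by (1) a proper placement satisfies those of weight 1.
- In Theorem 2, replace every weight $w$ by $Nw+1$, where $N=8p^2$. There are fewer than $4p^2$ terms, and each distance is at most 2. The new objective is thus $NL(X)+R$ with $R$ an integer and $0\le R<N$. It is at most $NB+N-1$ exactly when $L(X)\le B$.

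The last theorem is not new. Its proof is essentially that of KARIV and HAKIMI [7] and of [10].

**THEOREM 3.** *The five problems of Section 3 without mutual communication are NP-complete.*

PROOF. Given an instance of DOMINATING SET with $n$ vertices, take $G=G'$ with unit lengths and weights, $p=k$ and $S=1$. A dominating set of size at most $k$ can be enlarged to size $k$. For a set $X$ of $k$ vertices, each of the following conditions says that $X$ is dominating:

$$\max_v d(v,X)\le1,\qquad \sum_v d(v,X)\le n-k,\qquad |\{v:d(v,X)\le1\}|\ge n.$$

Interior points do not help to meet the first condition, because such a point serves only the two ends of its edge and can be moved to either end. This settles the two multicenter problems and the two covering problems.

For SIMPLE PLANT LOCATION, let $V'$ index both the sites and the clients. Put $f_i=1$ and $B=k$. Put $c_{ij}=0$ if $d(i,j)\le1$, and $c_{ij}=k+1$ otherwise. The sets $I$ of cost at most $k$ are exactly the dominating sets of size at most $k$. $\square$

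Capacitated plant location contains the simple problem as the case of sufficiently large capacities, so it is NP-hard as well.
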